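# Learning Noisy Halfspaces to Bayes Error: Only the Extreme Margins Matter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distribution-free PAC learning of halfspaces when an adversary chooses the noise rate of each example between two monotone functions of its margin. Known efficient algorithms [CKMY20, CKST24] match the error of the noisiest permitted model, and hardness results for Massart noise suggest that the Bayes error $\mathrm{opt}$ is out of reach. We determine when it can be reached. If the two functions have the same limit at margin zero and the same limit at infinity, then for every fixed $\epsilon$ a proper learner attains error $\mathrm{opt}+\epsilon$ in polynomial time, with no assumption on the marginal distribution, the norms or the margin. For every other pair of functions, no efficient statistical query algorithm does so. For logistic regression with a temperature that varies arbitrarily within a factor $K$, our running time is $d^{O(\sqrt K\log(1/\epsilon))}$. For large $K$ and $\epsilon\le 1/K$, this exponent is optimal for statistical queries up to a factor $O(\log K)$.

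## 1 Introduction

This paper is about learning a linear classifier $h_w(x):=\mathrm{sign}(w\cdot x)$ from noisy labels when nothing is known about the distribution of $x$. We use a model in which labels tend to become more reliable away from the decision boundary, but an adversary sets the exact noise rate at each point. A *link* is a non-decreasing function $\sigma:[0,\infty)\to[0,1]$ with $\sigma(0)=0$. It need not be continuous.

**Definition 1 (Massart generalized linear models).** Let $D$ be a distribution on $\mathbb R^d\times\{\pm1\}$. For $w^\star\in\mathbb R^d$, write $\eta(x):=\Pr[y\ne h_{w^\star}(x)\mid x]$ and $\beta(x):=1-2\eta(x)$.

- For a link $\sigma$, we call $D$ a *$\sigma$-Massart GLM* if some $w^\star$ satisfies $\beta(x)\ge\sigma(|w^\star\cdot x|)$ almost surely.
- For links $\underline\sigma\le\overline\sigma$, we call $D$ a *$(\underline\sigma,\overline\sigma)$-Massart GLM* if some $w^\star$ satisfies, almost surely,
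$$\underline\sigma(|w^\star\cdot x|)\le\beta(x)\le\overline\sigma(|w^\star\cdot x|).$$

In both cases $h_{w^\star}$ is a Bayes classifier, and its error is $\mathrm{opt}:=\mathbf E[\eta(x)]$.

The first model is that of [CKMY20, CKST24] with the norm and margin conditions removed. The second is a form of the generalized Tsybakov condition of [HKLM20]. Equal links give the fully random models, including logistic regression and random classification noise (RCN). Links equal to $1-2\eta$ and to $1$ on $(0,\infty)$ give Massart noise [MN06].

In the standard fully random models, error $\mathrm{opt}+\epsilon$ is attainable efficiently [BFKV98, KS09]. Once the adversary has some freedom, the known distribution-free guarantees change character. Beginning with [DGT19], they compete with
$$\mathrm{opt}_{\mathrm{RCN}}:=\mathbf E\left[\frac{1-\sigma(|w^\star\cdot x|)}2\right],$$
the error that $w^\star$ would have if the adversary used all the noise it is allowed. Chandrasekaran, Kontonis, Stavropoulos and Tian [CKST24] reach this benchmark under a margin assumption with a very simple algorithm, the Perspectron. For Massart halfspaces, they and [DZ24] match the best sample complexity known for efficient learning under RCN.

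These guarantees give the learner no credit for noise that the adversary leaves out, and $\mathrm{opt}_{\mathrm{RCN}}$ can be close to $\frac12$ while $\mathrm{opt}$ is close to $0$. The usual justification is that approaching $\mathrm{opt}$ is hard under Massart noise [DK22, NT22, DKMR22]. However, those lower bounds concern constant links. They do not explain which feature of the noise causes the hardness, which leaves the following question.

> *For which semi-random noise models can halfspaces be learned efficiently to the Bayes error, under every marginal distribution?*

### 1.1 Our results

**A dichotomy.** We answer the question for every pair of links, with hardness measured in the statistical query (SQ) model [Kea98].

**Theorem 1 (Informal, see Theorem 5).** *Suppose that*
$$\underline\sigma(0^+)=\overline\sigma(0^+)\qquad\text{and}\qquad\underline\sigma(\infty)=\overline\sigma(\infty).\tag{1}$$
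*Then for every fixed $\epsilon>0$, $(\underline\sigma,\overline\sigma)$-Massart GLMs are properly learnable to error $\mathrm{opt}+\epsilon$ in polynomial time. If (1) fails, then for some constant $\epsilon>0$ no efficient SQ algorithm reaches error $\mathrm{opt}+\epsilon$, even improperly.*

So the noise rate has to be pinned down only in two limits: at the boundary, and infinitely far from it. On any fixed compact range of positive margins, the adversary may use every noise rate in $[0,\frac12]$.

**Going below the RCN benchmark.** The positive half follows from a guarantee that holds for every Massart GLM. For $K\ge1$, define
$$\mathrm{opt}_K:=\mathbf E\left[\max\left\{\eta(x),\ \frac{1-\sigma(K|w^\star\cdot x|)}2\right\}\right].$$
Each example is charged the larger of its actual noise rate and the worst rate allowed $K$ times farther from the boundary. Thus $\mathrm{opt}\le\mathrm{opt}_K\le\mathrm{opt}_1=\mathrm{opt}_{\mathrm{RCN}}$.

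**Theorem 2 (Informal, see Theorem 4).** *Given $K$, $\epsilon$ and samples from a $\sigma$-Massart GLM with unknown $\sigma$, one can find a halfspace with error at most $\mathrm{opt}_K+\epsilon$ in time $d^{O(\sqrt K\log(1/\epsilon))}$. Error $0.99\,\mathrm{opt}_K+0.01\,\mathrm{opt}_{\mathrm{RCN}}+\epsilon$ takes time $d^{O(\sqrt K)}\mathrm{poly}(1/\epsilon)$.*

In the two-sided model, with $\sigma=\underline\sigma$, we have $\mathrm{opt}_K\le\mathrm{opt}+\epsilon/2$ as soon as
$$\overline\sigma(s)\le\underline\sigma(Ks)+\epsilon\quad\text{for all }s\ge0.\tag{2}$$
Table 1 lists some consequences. To our knowledge, no distribution-free polynomial-time approximation scheme for the Bayes error was known in any of these models.

| Model | $\underline\sigma(s)$ | $\overline\sigma(s)$ | $K$ satisfying (2) |
|---|---|---|---|
| Heteroscedastic GLM | $\sigma(s)$ | $\sigma(Ks)$ | $K$ |
| Two-sided Tsybakov noise (cf. [CN08]) | $\min(1,as^p)$ | $\min(1,bs^p)$ | $(b/a)^{1/p}$ |
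| Manski's binary choice model | $(1-2/s)_+$ | $\min(1,2Fs)$ | $4F/\epsilon^2$ |
| Logistic Massart GLM with margin $\gamma\le 1$ | $\tanh s$ | $\tanh s$ if $s<\gamma$, else $1$ | $\gamma^{-1}\ln(2/\epsilon)$ |

*Table 1: Models learnable to error $\mathrm{opt}+O(\epsilon)$ in time $d^{O(\sqrt K\log(1/\epsilon))}$. No bound on $\|x\|$ or $\|w^\star\|$ is assumed.*

With $\sigma=\tanh$, the first row says that $\mathbf E[y\mid x]=\tanh(r(x)\,w^\star\cdot x)$ for an arbitrary unknown function $r(x)\in[1,K]$.

The third row covers the model behind maximum score estimation [Man85]. There $y=\mathrm{sign}(w^\star\cdot x+\xi)$, and the law of $\xi$ may depend on $x$. We require only that, given $x$, it has median zero, density at most $F$ and $\mathbf E|\xi|\le1$. The two links come from Markov's inequality and the density bound.

**The right exponent.** For heteroscedastic GLMs, the dependence on both $K$ and $\epsilon$ is nearly optimal.

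**Theorem 3 (Informal, see Theorem 6).** *Let $\sigma$ be any link that is not constant on $(0,\infty)$. For large $K$ and $\epsilon\le1/K$, learning $(\sigma,\sigma(K\,\cdot))$-Massart GLMs to error $\mathrm{opt}+\epsilon$ has SQ complexity $d^{\Omega(\sqrt K\log(1/\epsilon)/\log K)}$.*

The excluded links are exactly those of RCN. For each large constant $K$, Theorems 2 and 3 meet at $d^{\Theta(\log(1/\epsilon))}$.

### 1.2 Technical overview

**Polynomial certificates.** The Perspectron divides its update by the current margin $|w\cdot x|$, plus a padding term. Its analysis is therefore a pointwise inequality in the ratio $\frac{w^\star\cdot x}{|w\cdot x|}$. We view this ratio as a linear approximation to $\mathrm{sign}(w^\star\cdot x)$ that is exact at a single margin. Where it overshoots, the link guarantees reliable labels, so the overshoot is harmless. Where it undershoots, the analysis loses the benefit of unusually clean labels, and this is why $\mathrm{opt}_{\mathrm{RCN}}$ appears.

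We apply a polynomial to the ratio, chosen to stay close to $1$ over a factor $K$ of margins. Its growth outside that range is harmless for the same reason as before. On misclassified points we need only a lower bound on its magnitude, so degree about $\sqrt K$ suffices. It follows that if the labels in a region are uncorrelated with all low-degree polynomials, then the majority label competes with $\mathrm{opt}_K$ there (Lemma 2).

**Finding the regions.** The certificate is unbounded, so correlations must be small *relative* to the $L_1$ norm of each polynomial. We obtain this by combining a squared-loss potential argument with Forster transforms (Lemma 3). The resulting classifier is then converted into a halfspace by a cutting-plane method (Lemma 4).

**Lower bounds.** Suppose the adversary controls the same interval of noise rates over a long range of margins. We let $w^\star\cdot x$ be a polynomial in a hidden Gaussian projection that almost always falls in this range. If no low-degree polynomial concentrates on the exceptional set, the adversary can cancel every low-degree trace of that set (Lemma 5). Two choices of polynomial give Theorems 1 and 3.

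### 1.3 Related work

The closest results are the distribution-free learners of [DGT19, CKMY20, DKT21, CKST24, DZ24], which compete with $\eta$ or $\mathrm{opt}_{\mathrm{RCN}}$. Error $\mathrm{opt}+\epsilon$ under semi-random noise is known for structured marginals, such as Gaussian or log-concave ones [ABHU15, DKTZ20, DKKTZ22]. See [DIKL26, MMV26] for recent work on Gaussian marginals. Agnostic learners based on uniform polynomial approximation work for every marginal on the unit ball, but take time exponential in the inverse margin [SSS11].

Several of our tools have precedents.

- Sign-matching polynomials serve as certificates for Gaussian marginals in [DKKTZ22]. One-sided approximation gives a square-root saving for reliable learning in [KT14].
- Lemma 3 is a relative-error version of multicalibration [HKRR18, GKRSW22]. Related splitting and merging procedures appear in [Kal04, CKMY20]. Forster transforms were brought to Massart learning by [DKT21].
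- Lemma 4 adapts the knowledge distillation of [CKMY20]. We include a proof because we allow noise rate $\frac12$ and want a sample size independent of bit length.
- Hiding a polynomial threshold function in a Gaussian direction follows [DK22, NT22]. The duality between $L_1$ approximation and SQ hardness follows [DFTWW15, DKPZ21].

### 1.4 Limitations and open problems

Our upper and lower exponents differ by a factor $\log K$, and Theorem 3 does not cover constant $\epsilon$ with growing $K$. The lower bounds are for SQ algorithms, and reductions from lattice problems would be a natural next step. We have not optimized the constants in our exponents, and our learner needs far more samples than the Perspectron. Finally, we do not know an analogue of (1) for classifiers that depend on several linear forms.

## 2 Preliminaries

We set $\mathrm{sign}(0)=1$ and $\ell_{0\text{-}1}(w):=\Pr[h_w(x)\ne y]$. We assume $d\ge2$ and that the last coordinate of $x$ is $1$, appending one if necessary. Halfspaces may therefore have thresholds, and every polynomial of degree at most $k$ in $x$ is a linear function of $x^{\otimes k}$. Throughout,
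$$t:=w^\star\cdot x,\qquad m(x):=\mathbf E[y\mid x].$$
In a $\sigma$-Massart GLM, we have almost surely
$$m\,t\ge0\qquad\text{and}\qquad\beta=|m|\ge\sigma(|t|).\tag{3}$$
A function $h:\mathbb R^d\to[-1,1]$ is a randomized classifier with error $\frac12(1-\mathbf E[yh(x)])$.

Algorithms receive rational examples. Running times hide a polynomial in the bit length of the examples drawn, and sample sizes do not depend on it. We suppress the routine rounding of intermediate quantities.

An SQ algorithm with tolerance $\tau$ submits functions $q(x,y)\in[-1,1]$ and receives $\mathbf E[q]$ up to error $\tau$. It must succeed with probability $\frac23$. It is *efficient* if the number of queries and $1/\tau$ are polynomial in $d$.

**Fact 1 (Forster transform; [DKT21, Theorem 1.4 and Proposition 2.4]).** *Given $\mathrm{poly}(N,\log\frac1\delta)$ samples of a random nonzero $z\in\mathbb Q^N$, a polynomial-time algorithm finds a nonzero subspace $V$ and an invertible linear map $A:V\to V$ with the following property. Let $u:=Az/\|Az\|$ if $z\in V$, and $u:=0$ otherwise. With probability $1-\delta$, every unit vector $v\in V$ has $\mathbf E[(v\cdot u)^2]\ge\frac1{2N}$, and hence $\mathbf E|v\cdot u|\ge\frac1{2N}$.*

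**Fact 2 (Polynomial inequalities).**

(a) *If $P$ has degree at most $n$ in independent standard Gaussians, then $\|P\|_2\le e^n\|P\|_1$ [OD14, Theorem 9.22 and §11.1]. Hence $\mathbf E[|P|\mathbf 1_S]\le e^n\Pr[S]^{1/2}\,\mathbf E|P|$ for every event $S$.*

(b) *There is a constant $C_0$ such that $\mathbf E|P'(z)|\le C_0\sqrt n\,\mathbf E|P(z)|$ whenever $z\sim\mathcal N(0,1)$ and $\deg P\le n$ [Fre77].*

(c) *Let $a\ge1$ be an integer. The Laguerre polynomials $L_i^{(a-1)}$ are orthogonal for the density $z^{a-1}e^{-z}/\Gamma(a)$ on $[0,\infty)$, with squared norms $L_i^{(a-1)}(0)$. Moreover $\sum_{i\le n}L_i^{(a-1)}=L_n^{(a)}$, and $|L_n^{(a)}(z)|\le\binom{n+a}ae^{z/2}$ for $z\ge0$ [DLMF, §§18.3, 18.14, 18.18].*

## 3 Learning below the RCN benchmark

The proof of Theorem 2 has three parts: a certificate for a single region, an algorithm that finds such regions, and a conversion to a halfspace. Our regions are fractional.

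**Definition 2 (Balanced cell).** Let $\rho:\mathbb R^d\to[0,1]$ and $c\in[-1,1]$. The pair $(\rho,c)$ is a *$(k,\nu)$-balanced cell* if every polynomial $P$ of degree at most $k$ satisfies
$$\big|\mathbf E[\rho(x)(y-c)P(x)]\big|\le\nu\,\mathbf E[\rho(x)|P(x)|]<\infty.$$

### 3.1 Polynomial certificates for Massart GLMs

**Warmup: a linear certificate.** Suppose $(\rho,c)$ is $(1,0)$-balanced and $c=\sigma(s)$ for some $s>0$. Checking the sign of $t$ and whether $|t|\ge s$ gives
$$(m-c)\cdot\frac ts\ \ge\ \sigma(|t|)-c.$$
This is the inverse-margin inequality behind [CKST24, Lemma 5], with the constant $s$ in the role of $w\cdot x$. The left side integrates to zero against $\rho$. Hence $\mathbf E[\rho y]\ge\mathbf E[\rho\,\sigma(|t|)]$, so predicting $+1$ on the cell meets the RCN benchmark.

**A certificate of higher degree.** We now replace $t/s$ by $\phi(t/s)$, for the following polynomial $\phi$.

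**Lemma 1.** *Let $K\ge2$ and $\alpha\in(0,\frac12]$. There is a polynomial $\phi$ of degree $k=O(\sqrt K\log\frac1\alpha)$ with $\phi(0)=0$ such that $\psi(s):=\mathrm{sign}(s)\phi(s)$ satisfies:*

1. *$\psi(s)\ge(1-\alpha)\mathbf 1\{|s|\ge1/K\}+\alpha\mathbf 1\{|s|\ge1\}$ for all real $s$;*
2. *$\psi\le1$ on $[0,1]$, and $\psi\le14^k$ on $[-1,0]$.*

*Proof.* Let $n:=\lceil\frac14\sqrt K\ln\frac4\alpha\rceil$ and $k:=2n+1$. With $T_n$ the Chebyshev polynomial, set
$$q(s):=T_n\!\left(\frac{K+1-2Ks}{K-1}\right),\qquad Q(s):=(1-s)\frac{q(s)^2}{q(0)^2},\qquad\phi:=1-Q.$$
The roots of $q$ lie in $[1/K,1]$, and $|q|\le1$ on that interval. So $Q(s)=\prod_{i=1}^k(1-s/r_i)$ with all $r_i\in[1/K,1]$. Also
$$q(0)\ge\frac12\left(\frac{\sqrt K+1}{\sqrt K-1}\right)^n\ge\frac12e^{2n/\sqrt K}\ge\alpha^{-1/2}.$$
Therefore $Q\in[0,1]$ on $[0,1/K]$, $Q\in[0,\alpha]$ on $[1/K,1]$, and $Q\le0$ on $[1,\infty)$. This proves both claims for nonnegative arguments.

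Let $S:=\sum_i1/r_i\ge1$. For $s>0$ we have $\psi(-s)=\prod_i(1+s/r_i)-1\ge sS$. Moreover
$$\frac SK\ge1-\prod_i\Big(1-\frac1{Kr_i}\Big)=1-Q(1/K)\ge1-\alpha.$$
This gives the first claim for negative arguments. Finally, on $[-1,0]$ we have $\psi\le Q(-1)\le2T_n(7)^2\le14^k$. ∎

Define the target correlation
$$b(x):=(1-\alpha)\min\{\beta(x),\sigma(K|t|)\}+\alpha\,\sigma(|t|)\in[0,1].$$
It satisfies $\frac12(1-\mathbf E[b])=(1-\alpha)\,\mathrm{opt}_K+\alpha\,\mathrm{opt}_{\mathrm{RCN}}$.

**Lemma 2 (Certificate for a balanced cell).** *Let $D$ be a $\sigma$-Massart GLM, let $k$ be as in Lemma 1, and let $\theta\in(0,1)$. If $(\rho,c)$ is $(k,\nu)$-balanced with $\nu\le14^{-k}\theta$, then*
$$\mathbf E[\rho\,y\,\mathrm{sign}(c)]\ge\mathbf E[\rho\,b]-3\theta\,\mathbf E[\rho].$$

*Proof.* We use only (3), which is preserved when $y$ and $w^\star$ are both negated. So we may assume $c\ge0$. Taking $P=1$ in Definition 2 gives $\mathbf E[\rho y]\ge(c-\theta)\mathbf E[\rho]$. With $a:=c+\theta$, it remains to prove
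$$\mathbf E[\rho\,(b-a)]\le\theta\,\mathbf E[\rho].\tag{4}$$

Let $J:=\{s:\sigma(s)>a\}$. If $J$ is empty, then $b\le a$ and (4) holds. Otherwise $J$ is a ray that does not contain $0$. Fix $s\in J$ and put $P(x):=\phi(t/s)$. Write $\psi$ for $\psi(t/s)$, which equals $|P(x)|$. By Lemma 1,
$$\psi\ge\chi_s:=(1-\alpha)\mathbf 1\{K|t|\ge s\}+\alpha\mathbf 1\{|t|\ge s\}.$$
By (3) and $\phi(0)=0$, we have $(m-c)P=(\beta-c\,\mathrm{sign}(t))\psi$. We claim that
$$(m-c)P-\nu|P|\ \ge\ (\beta-a)_+\chi_s-(a-\beta)_+-\theta.\tag{5}$$

First suppose $\beta\ge a$. The left side of (5) is at least $(\beta-c-\nu)\psi\ge(\beta-a)\chi_s$, as required.

Now suppose $\beta<a$. Then $\sigma(|t|)<\sigma(s)$, so $|t|<s$. Lemma 1 gives $\nu|P|\le14^k\nu\le\theta$.

- If $t\ge0$, then $\psi\in[0,1]$, so $(\beta-c)\psi\ge(\beta-a)\psi\ge\beta-a$.
- If $t<0$, then $(\beta+c)\psi\ge0\ge\beta-a$.

This proves (5).

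Since the cell is balanced, the left side of (5) has nonpositive integral against $\rho$. Choose a non-increasing sequence $s_j\in J$ with $\bigcup_j[s_j,\infty)=J$. Monotone convergence gives
$$\mathbf E\Big[\rho\Big((\beta-a)_+\big((1-\alpha)\mathbf 1\{K|t|\in J\}+\alpha\mathbf 1\{|t|\in J\}\big)-(a-\beta)_+\Big)\Big]\le\theta\,\mathbf E[\rho].$$
For every $r\ge0$,
$$\min\{\beta,\sigma(r)\}-a\le(\beta-a)_+\mathbf 1\{r\in J\}-(a-\beta)_+.$$
Apply this with $r=K|t|$ and with $r=|t|$, noting that $\min\{\beta,\sigma(|t|)\}=\sigma(|t|)$. Averaging with weights $1-\alpha$ and $\alpha$ yields (4). ∎

### 3.2 Finding balanced cells

The algorithm spreads each example over a grid of levels, where a level is a guess for the mean label. At a level, either some polynomial improves the guess, or a balanced cell can be removed. All estimates use fresh samples.

> **Algorithm 1: $\mathsf{BalancedCells}$**
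>
> **Input:** sample access to $D$, degree $k$, accuracy $\nu\in(0,1)$.
>
> Set $N:=d^k$, $\lambda:=1/\lceil6N/\nu\rceil$ and $\Lambda:=\lambda\mathbb Z\cap[-1,1]$. Start with weights $\pi_0\equiv1$ and $\pi_c\equiv0$ for all other $c\in\Lambda$. Repeat:
>
> 1. Estimate each $\mathbf E[\pi_c]$ within $\frac\nu{4|\Lambda|}$. Pick a level $c$ whose estimate exceeds $\frac\nu{2|\Lambda|}$. If there is none, **return** the recorded cells.
> 2. Let $D_c$ be $D$ reweighted by $\pi_c(x)$. Apply Fact 1 to $z=x^{\otimes k}$ under $D_c$, obtaining $V$, $A$ and $u(x)$.
> 3. Compute $\hat g$ within Euclidean distance $\lambda$ of $g:=\mathbf E_{D_c}[(y-c)u(x)]$.
> 4. If $\|\hat g\|>2\lambda$, let $v:=\hat g/\|\hat g\|$. Move the fractions $\frac12(1\pm v\cdot u(x))$ of $\pi_c(x)$ to the levels $c\pm\lambda$, clipped to $[-1,1]$.
> 5. Otherwise, let $e\in V$ be the vector for which $e\cdot Az$ is the last coordinate of $z$, for all $z\in V$. Set $\rho(x):=\pi_c(x)\,e\cdot u(x)/\|e\|$. Record the cell $(\rho,c)$ and subtract $\rho$ from $\pi_c$.

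**Lemma 3 (Partition into balanced cells).** *For every distribution $D$, Algorithm 1 can be run with $\mathrm{poly}(d^k,\frac1\nu,\log\frac1\delta)$ samples and time. With probability $1-\delta$, it returns efficiently evaluable $(k,\nu)$-balanced cells $(\rho_i,c_i)$ with $\sum_i\rho_i\le1$ and $\mathbf E[\sum_i\rho_i]\ge1-\nu$.*

*Proof.* Assume for now that all estimates and all calls to Fact 1 succeed. In each round, $p:=\mathbf E[\pi_c]\ge\nu/(4|\Lambda|)$.

*The cells are balanced.* In step 5, if $x^{\otimes k}\in V$ then $e\cdot u(x)=1/\|Ax^{\otimes k}\|>0$. This event has positive probability by Fact 1. So $e\ne0$ and $0\le\rho\le\pi_c$.

Given $P$ of degree at most $k$, choose $v_P\in V$ with $P(x)=v_P\cdot Ax^{\otimes k}$ whenever $x^{\otimes k}\in V$. Then $\rho P=\pi_c\,(v_P\cdot u)/\|e\|$ everywhere, and this function is bounded. Since $\|g\|\le3\lambda$,
$$|\mathbf E[\rho(y-c)P]|=\frac{p\,|v_P\cdot g|}{\|e\|}\le\frac{3\lambda p\|v_P\|}{\|e\|}.$$
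By Fact 1, $\mathbf E[\rho|P|]\ge p\|v_P\|/(2N\|e\|)$. As $6N\lambda\le\nu$, the cell is balanced.

*The cells cover most of the mass.* The weights $\pi_c$ and the recorded cells always sum to $1$ pointwise. At termination, $\sum_c\mathbf E[\pi_c]\le\nu$.

*The algorithm stops.* Consider the potential
$$\Psi:=\sum_{c\in\Lambda}\mathbf E\big[\pi_c(x)\,(1+(y-c)^2)\big],$$
which is nonnegative and starts at $2$. In step 4 we have $v\cdot g\ge\lambda$, and clipping can only decrease $\Psi$. So $\Psi$ changes by at most $p(\lambda^2-2\lambda\,v\cdot g)\le-p\lambda^2$. In step 5, $\Psi$ drops by at least $\mathbf E[\rho]\ge p/(2N)\ge p\lambda^2$. Hence there are at most $8|\Lambda|/(\nu\lambda^2)$ updates.

All weights at a point $x$ can be evaluated by replaying the updates. We can therefore sample from $D_c$ by rejection, with acceptance probability $p$. Every estimated quantity is the mean of a bounded variable. Hoeffding's inequality and a union bound over the rounds complete the proof. ∎

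### 3.3 From cells to a halfspace

**Lemma 4 (Distillation).** *Let $D$ be a Massart GLM, let $h:\mathbb R^d\to[-1,1]$ be efficiently evaluable, and let $\theta\in(0,1)$. From $\mathrm{poly}(d,\frac1\theta,\log\frac1\delta)$ samples, one can compute in polynomial time a vector $w$ such that $\mathbf E[yh_w]\ge\mathbf E[yh]-5\theta$ with probability $1-\delta$.*

*Proof.* Let $\zeta$ be a small constant multiple of $\theta^2/d^3$. For a vector $w$ and an invertible matrix $B$, define the padded inverse-margin weight $\omega$ and the share $\varrho$ of the padding by
$$\omega(x):=\frac{1-h(x)h_w(x)}{|w\cdot x|+\zeta\|B^\top x\|}\ge0,\qquad\varrho(x):=\frac{\zeta\|B^\top x\|}{|w\cdot x|+\zeta\|B^\top x\|}.$$
Note that $\omega(x)\,w\cdot x=(h_w-h)(1-\varrho)$.

Draw one sample set, and write $\hat{\mathbf E}$ for averages over it. With probability $1-\delta/2$, the three quantities
$$\hat{\mathbf E}[(y-m)\,\omega\,(Bv)\cdot x],\qquad\hat{\mathbf E}[(y-m)(h_w-h)],\qquad(\hat{\mathbf E}-\mathbf E)[y(h_w-h)]\tag{6}$$
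are at most $\theta$ in absolute value, simultaneously for all $w$, $B$ and $\|v\|\le2$. To see this, note that each has mean zero and its summands are bounded by $8/\zeta$. View the summands as functions of $(x,y,h(x),m(x))$. Their subgraphs are described by a constant number of constant-degree polynomial inequalities in $O(d^2)$ parameters. So their pseudo-dimension is $O(d^2)$ [GJ95], and uniform convergence applies.

Let $W$ be the set of $w'$ in the unit ball such that $h_{w'}=h_{w^\star}$ on the sample. Slightly increasing the last coordinate of $w^\star$ makes all of these constraints strict. By the standard bounds for linear programs, $W$ contains a ball of radius $2^{-M}$, where $M$ is polynomial in the bit length of the sample.

We maintain an ellipsoid $\{w_0+Bv:\|v\|\le1\}$ containing $W$, starting from the unit ball. In each step, let $w:=w_0+Bv/(2d)$ with $v$ uniform in the unit ball. One-dimensional marginals of $v$ have density $O(\sqrt d)$. So for each $x$,
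$$\mathbf E_v[\varrho(x)]\le\sqrt\zeta+\Pr_v\big[|w\cdot x|\le\sqrt\zeta\,\|B^\top x\|\big]=O(d^{3/2}\sqrt\zeta)\le\theta/4.$$
Redraw $v$ until $\hat{\mathbf E}[\varrho]\le\theta/2$. Each attempt succeeds with probability at least $\frac12$.

If $\hat{\mathbf E}[y(h_w-h)]\ge-4\theta$, return $w$, which is correct by (6). Otherwise let $g:=\hat{\mathbf E}[y\,\omega\,x]$. Every $w'\in W$ has $m(x)\,w'\cdot x\ge0$ on the sample, and $w'-w=Bv'$ for some $\|v'\|\le2$. By (6),
$$\begin{aligned}g\cdot(w'-w)&\ge\hat{\mathbf E}[m\,\omega\,(w'-w)\cdot x]-\theta\\&\ge-\hat{\mathbf E}[m(h_w-h)(1-\varrho)]-\theta\\&\ge3\theta-2\hat{\mathbf E}[\varrho]-\theta>0.\end{aligned}$$
So $g$ defines a cut through $w$ that keeps all of $W$. The point $w$ lies in the ellipsoid shrunk by a factor $2d$ about its center. The shallow-cut update therefore reduces the volume by a factor $e^{-\Omega(1/d)}$ [GLS88, §3.3]. Hence the procedure returns after $O(d^2M)$ cuts. ∎

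We can now assemble the learner.

**Theorem 4 (Learning below the RCN benchmark).** *Let $K\ge2$ and $\alpha,\epsilon,\delta\in(0,\frac12]$, and let $k=O(\sqrt K\log\frac1\alpha)$ be as in Lemma 1. There is an algorithm using $\mathrm{poly}(d^k,\frac1\epsilon,\log\frac1\delta)$ samples and time with the following guarantee. For every link $\sigma$ and every $\sigma$-Massart GLM, with probability $1-\delta$ it returns $w$ such that*
$$\ell_{0\text{-}1}(w)\le(1-\alpha)\,\mathrm{opt}_K+\alpha\,\mathrm{opt}_{\mathrm{RCN}}+\epsilon.$$

*Proof.* Let $\theta:=\epsilon/5$. Run Algorithm 1 with $\nu:=14^{-k}\theta\ge d^{-4k}\theta$, and set $h:=\sum_i\mathrm{sign}(c_i)\rho_i$. Sum Lemma 2 over the cells. Since $b\le1$ and the uncovered mass is at most $\theta$, we get $\mathbf E[yh]\ge\mathbf E[b]-4\theta$. Lemma 4 then gives $w$ with $\mathbf E[yh_w]\ge\mathbf E[b]-9\theta$. Thus $\ell_{0\text{-}1}(w)\le\frac12(1-\mathbf E[b])+\epsilon$. Each stage is run with failure probability $\delta/2$. ∎

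Theorem 2 follows by taking $\alpha=\epsilon$ and rescaling $\epsilon$, or by taking $\alpha=0.01$.

**Remark 1 (Softmax with unknown temperatures).** Suppose there are $C$ classes, with probabilities $p_i(x)\propto\exp(r(x)\,w_i^\star\cdot x)$ for an arbitrary $r(x)\in[1,K]$. Conditioning on $y\in\{i,j\}$ gives a heteroscedastic logistic model. Learn each pair to excess error $\epsilon/C^2$, using an arbitrary rule for pairs of probability $O(\epsilon/C^2)$. Then predict the winner of a knockout tournament among the classes.

A chain of defeats leads from the Bayes label to the winner. So the excess error at $x$ is at most the sum of $(p_{\text{loser}}-p_{\text{winner}})_+$ over all pairs, whose expectation is $O(\epsilon)$. The running time is $d^{O(\sqrt K\log(C/\epsilon))}$.

## 4 Statistical query lower bounds

The bounds in this section hold even if the learner knows the marginal of $x$. They therefore cover procedures like Algorithm 1, which uses unlabeled examples freely and uses labels only to estimate bounded expectations.

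### 4.1 Hiding a halfspace in a window

**Definition 3 (Window).** Let $\kappa>0$ and $H\ge1$. The pair $(\underline\sigma,\overline\sigma)$ has a *$(\kappa,H)$-window* if there are $c$ and $s_0>0$ with
$$\underline\sigma(Hs_0)\le c-\kappa\qquad\text{and}\qquad\overline\sigma(s_0)\ge c+\kappa.$$

In a window, every value $m\in[c-\kappa,c+\kappa]$ is allowed at every $t\in[s_0,Hs_0]$. The definition forces $c\ge\kappa$ and $\kappa\le\frac12$.

Below, $\xi\sim\mathcal N(0,I_L)$, and $z=z(\xi)$ is either $\xi$ itself (with $L=1$) or $\|\xi\|^2/2$. In both cases, the conditional expectation given $z$ of a polynomial of degree at most $n$ in $\xi$ is a polynomial of degree at most $n$ in $z$.

**Lemma 5 (Hardness from a window).** *Suppose $(\underline\sigma,\overline\sigma)$ has a $(\kappa,H)$-window. Let $R$ be a univariate polynomial of degree $r\ge1$ with $\Pr[R(z)\le-1]>0$, and let $S:=\{R(z)\notin[1,H]\}$. Suppose that for some $n\ge1$,*
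$$\mathbf E[|P(z)|\mathbf 1_S]\le\frac\kappa4\,\mathbf E|P(z)|\qquad\text{whenever }\deg P\le n.\tag{7}$$
*Then for all large $d$, every SQ algorithm with tolerance $d^{-n/(20r)}$ that learns $(\underline\sigma,\overline\sigma)$-Massart GLMs to error $\mathrm{opt}+\kappa\Pr[R(z)\le-1]$ makes at least $2^{d^{1/(5r)}}$ queries.*

*Proof.* *The labels.* Let $t:=s_0R(z)$. On $S$, set $m:=\mathrm{sign}(t)\,\overline\sigma(|t|)$ and $f:=m-c\in[-2,2]$. By (7), every $P$ of degree at most $n$ satisfies
$$|\mathbf E[fP\mathbf 1_S]|\le\frac{2\cdot\kappa/4}{1-\kappa/4}\,\mathbf E[|P|\mathbf 1_{S^c}]\le\kappa\,\mathbf E[|P|\mathbf 1_{S^c}].$$
So $P\mathbf 1_{S^c}\mapsto-\mathbf E[fP\mathbf 1_S]$ is a well-defined linear functional of norm at most $\kappa$ on a subspace of $L_1(S^c)$. By Hahn–Banach, it is represented by a function on $S^c$ bounded by $\kappa$. Use this function to extend $f$, and set $m:=c+f$ everywhere.

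By the window property, $m$ obeys Definition 1 at every $t$. The function $f(z(\xi))$ is orthogonal to all polynomials of degree at most $n$ in $\xi$. In particular $\mathbf E[m]=c$ and $\mathbf E[f^2]\le1$. Also,
$$\Delta:=\mathbf E[(-m)_+]\ge2\kappa\Pr[R(z)\le-1]\qquad\text{and}\qquad\mathbf E|m|=c+2\Delta.$$

*The instances.* Let $p$ be the largest integer with $(Lp+1)^{2r}\le d$. Let $G$ be an $L\times p$ standard Gaussian matrix, and let $x:=(G,1)^{\otimes2r}$, padded with leading zeros. For a unit vector $u\in\mathbb R^p$, define $D_u$ by $\mathbf E[y\mid x]=m(z(Gu))$. The quantity $s_0R(z(Gu))$ is linear in $x$, so $D_u$ is a $(\underline\sigma,\overline\sigma)$-Massart GLM.

A random choice gives a set $U$ of $\lfloor e^{\sqrt p/4}\rfloor$ unit vectors with $|u\cdot v|\le p^{-1/4}$ for all distinct $u,v\in U$. Write $f_u:=f(z(Gu))$. The vectors $Gu$ and $Gv$ are $(u\cdot v)$-correlated Gaussians, so the Hermite expansion gives $|\mathbf E[f_uf_v]|\le p^{-n/4}$.

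Let $\tau:=2p^{-n/8}$. For large $d$, this is smaller than both $d^{-n/(20r)}$ and $\Delta$. Say that a function $q_1(x)\in[-1,1]$ *exposes* $u$ if $|\mathbf E[q_1f_u]|>\tau$. If it exposes $j$ vectors of $U$, then Cauchy–Schwarz applied to their signed sum gives $j^2\tau^2\le j+j^2p^{-n/4}$. Hence $j\le p^{n/4}$.

*The oracle.* Write a query as $q_0(x)+yq_1(x)$. The answer $\mathbf E[q_0]+c\,\mathbf E[q_1]$ does not depend on $u$, and it is valid unless $q_1$ exposes $u$. The oracle gives this answer whenever it is valid.

Fix the algorithm's randomness and run it on these answers. Suppose it makes $T$ queries and outputs $h$. The queries and $h$ together expose at most $(T+1)p^{n/4}$ vectors. For every other $u\in U$, the run on $D_u$ is the same, and $\mathbf E[yh]\le c+\tau$. The excess error is then
$$\tfrac12\big(\mathbf E|m|-\mathbf E[yh]\big)\ge\Delta-\tau/2>\kappa\Pr[R(z)\le-1].$$
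Averaging over $u$ and the randomness, success probability $\frac23$ requires $(T+1)p^{n/4}\ge\frac23|U|$. The claim follows because $p=\Theta(d^{1/(2r)})$. ∎

**Remark 2 (Rational examples).** Suppose rounding $x$ moves $t$ by at most $\iota$. The endpoints of the range allowed for $m$ are monotone in $t$. So in expectation they move by at most $2\sup_a\Pr[|t-a|\le\iota]=O(\iota^{1/r})$. With $O(\log d)$ bits of precision, the labels can thus be adjusted to fit the model at a total variation cost far below $\tau$. The lower bound therefore also holds for rational examples.

### 4.2 The dichotomy

**Theorem 5 (Dichotomy).** *Let $\underline\sigma\le\overline\sigma$ be links.*

1. *If (1) holds, then for every $\epsilon>0$ some $\mathrm{poly}(d,\log\frac1\delta)$-time algorithm properly learns $(\underline\sigma,\overline\sigma)$-Massart GLMs to error $\mathrm{opt}+\epsilon$ with probability $1-\delta$.*
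2. *Suppose instead that one of the two pairs of limits in (1) differs by $\Gamma>0$. Then for some $\epsilon=\Omega(\Gamma^2)$, no efficient SQ algorithm learns them to error $\mathrm{opt}+\epsilon$.*

*Proof.* For the first part, choose $s_1>0$ and $s_2\ge2s_1$ with
$$\overline\sigma(s_1)\le\overline\sigma(0^+)+\epsilon\qquad\text{and}\qquad\underline\sigma(s_2)\ge\underline\sigma(\infty)-\epsilon.$$
Let $K:=s_2/s_1$.

- For $0<s\le s_1$, we have $\overline\sigma(s)\le\underline\sigma(0^+)+\epsilon\le\underline\sigma(Ks)+\epsilon$.
- For $s\ge s_1$, we have $\overline\sigma(s)\le\underline\sigma(\infty)\le\underline\sigma(Ks)+\epsilon$.

So (2) holds, and $\mathrm{opt}_K\le\mathrm{opt}+\epsilon/2$. Apply Theorem 4 with both accuracy parameters equal to $\epsilon/4$.

For the second part, let $\kappa:=\Gamma/3$. For every $H$, taking $s_0$ sufficiently small or sufficiently large gives a $(\kappa,H)$-window. Let $z\sim\mathcal N(0,1)$ and $\mu:=\kappa/(16(1+C_0))$. Fix an integer $j\ge1$ and let $n:=j^2$.

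Split $[0,1]$ into $j$ equal intervals $J_1,\dots,J_j$. Let $I$ be the union of their open middle parts of length $\mu/j$. For any polynomial $P$,
$$\sup_{J_i}|P|\le j\int_{J_i}|P|+\int_{J_i}|P'|.$$
The Gaussian density varies by less than a factor $2$ on $[0,1]$. So if $\deg P\le n$, Fact 2(b) gives
$$\mathbf E[|P|\mathbf 1_I]\le2\mu\Big(\mathbf E|P|+\frac1j\mathbf E|P'|\Big)\le2\mu(1+C_0)\,\mathbf E|P|=\frac\kappa8\,\mathbf E|P|.$$

Let $R_0$ be the monic polynomial of degree $r=2j$ that vanishes at the endpoints of the intervals of $I$. It is negative exactly on $I$. Take $R:=\sqrt H\,R_0$. Then
$$S\setminus I=\{0\le R_0<H^{-1/2}\}\cup\{R_0>H^{1/2}\},$$
and the probability of this event tends to $0$ as $H\to\infty$. By Fact 2(a), condition (7) holds for large $H$. Moreover, $\Pr[R\le-1]$ tends to $\Pr[I]>\mu/5$.

Let $\epsilon:=\kappa\mu/5$, which does not depend on $j$. By Lemma 5, reaching error $\mathrm{opt}+\epsilon$ with tolerance $d^{-j/40}$ takes superpolynomially many queries. Since $j$ was arbitrary, no efficient SQ algorithm exists. ∎

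### 4.3 The exponent for heteroscedastic GLMs

For a quantitative bound we need a window whose length is only quadratic in the degree. We take $R$ linear in a chi-squared variable. Increasing the number of degrees of freedom then trades accuracy for hardness.

**Lemma 6.** *Let $L=2a$ and $z=\|\xi\|^2/2$, where $a\ge1$ is an integer. If $\deg P\le n$ and $s\ge0$, then*
$$|P(s)|\le2^ae^s\binom{n+a}a\,\mathbf E|P(z)|.$$

*Proof.* The variable $z$ has density $z^{a-1}e^{-z}/\Gamma(a)$. By Fact 2(c), $L_n^{(a)}$ is the reproducing kernel at $0$. That is, $Q(0)=\mathbf E[Q(z)L_n^{(a)}(z)]$ whenever $\deg Q\le n$. Take $Q(z)=P(s+z/2)$, bound the kernel by Fact 2(c), and substitute $z=2v$:
$$|P(s)|\le2^a\binom{n+a}a\int_0^\infty|P(s+v)|\,\frac{v^{a-1}e^{-v}}{\Gamma(a)}\,dv.$$
The claim follows from $v^{a-1}e^{-v}\le e^s(s+v)^{a-1}e^{-(s+v)}$. ∎

**Theorem 6 (Lower bound on the exponent).** *Let $\sigma$ be a link that is not constant on $(0,\infty)$. There are $c_\sigma,K_\sigma>0$ such that the following holds for all $K\ge K_\sigma$, all $\epsilon\in(0,1/K]$ and all large $d$. Every SQ algorithm that learns $(\sigma,\sigma(K\,\cdot))$-Massart GLMs to error $\mathrm{opt}+\epsilon$ with tolerance*
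$$d^{-c_\sigma\sqrt K\,\log(1/\epsilon)/\log K}$$
*makes at least $2^{d^{1/5}}$ queries.*

*Proof.* Fix $0<s_1<s_2$ with $2\kappa:=\sigma(s_2)-\sigma(s_1)>0$. Taking $s_0=s_2/K$ gives a $(\kappa,H)$-window with $H=Ks_1/s_2$. Define
$$\mu:=\frac\kappa{32e^3},\qquad C:=12+4\ln\frac8\kappa,\qquad j:=\left\lfloor\sqrt{\frac{\mu H}{3C}}\right\rfloor,\qquad a:=\left\lfloor\frac{\log(1/\epsilon)}{\log K}\right\rfloor.$$
Then $a\ge1$. For large $K$ we have $1\le j\le\sqrt K$ and $j=\Omega_\sigma(\sqrt K)$. Let $z$ be as in Lemma 6, and set
$$n:=ja,\qquad z_0:=\frac{\mu a}j\le a,\qquad R(z):=\frac{3z}{z_0}-2.$$
For $z\in[z_0,Cn]$ we have $1\le R(z)\le3Cj^2/\mu\le H$. So $S\subseteq\{z<z_0\}\cup\{z>Cn\}$. We verify (7) by treating the two parts in turn, for a polynomial $P$ of degree at most $n$.

For the first part, we have $\Pr[z<z_0]\le z_0^a/a!\le(e\mu/j)^a$ and $\binom{n+a}a\le(2ej)^a$. Lemma 6 gives
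$$\mathbf E[|P|\mathbf 1\{z<z_0\}]\le(4e^3\mu)^a\,\mathbf E|P|\le\frac\kappa8\,\mathbf E|P|.$$

For the second part, $\mathbf E[e^{z/2}]=2^a$, so $\Pr[z>Cn]\le2^ae^{-Cn/2}$. Since $P(z)$ has degree at most $2n$ in $\xi$, Fact 2(a) gives
$$\mathbf E[|P|\mathbf 1\{z>Cn\}]\le e^{(3-C/4)n}\,\mathbf E|P|\le\frac\kappa8\,\mathbf E|P|.$$
This proves (7).

Finally, $R(z)\le-1$ exactly when $z\le z_0/3$. Hence for $K\ge K_\sigma$,
$$\kappa\Pr[R(z)\le-1]\ge\kappa\,e^{-a}\frac{(z_0/3)^a}{a!}\ge\left(\frac{\kappa\mu}{3ej}\right)^a\ge K^{-a}\ge\epsilon.$$
Lemma 5 with $r=1$ and $n=ja=\Omega_\sigma(\sqrt K\log(1/\epsilon)/\log K)$ completes the proof. ∎
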